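# How many reference periods does irrevocable sample selection need? A computational–statistical gap for periodic data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor watches $r$ reference periods of a periodic data stream. It must then choose, irrevocably, $k$ of the $T$ observations of one further period so as to maximize a monotone submodular utility given by a value oracle. Observations are independent, and their distribution at each phase of the period is arbitrary and unknown. For large $k$, no rule can guarantee more than about $1-1/e$ of the hindsight optimum of that period. We show that the number of reference periods needed to approach this limit depends on the computation allowed.

For $k\ge \mathrm{poly}(1/\varepsilon)$, the ratio $1-1/e-\varepsilon$ is attained from $O(\varepsilon^{-3})$ reference periods using $T^{O(k)}$ queries, and from $O_\varepsilon(\log T)$ reference periods in polynomial time. The logarithm is necessary. There is a constant $C$ such that, for every $d$, all large $T$ and $Cd\le k\le\sqrt T$, any algorithm with $T^d$ queries and at most $c_d\log T$ reference periods has ratio below $5/8$, where $c_d>0$. Thus the submodular prophet inequality with a large budget has constant sample complexity, but logarithmic sample complexity for efficient algorithms.

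## I. INTRODUCTION

A moored instrument with $k$ single-use water samplers must decide on the spot whether the current conditions deserve one of them. The same is true of a vehicle on a repeated survey route. Such streams are far from randomly ordered, so the classical secretary algorithms do not apply. They do repeat, however, and earlier cycles can be used to prepare for the next one.

Flaspohler, Roy and Girdhar [1] turned this observation into the *periodic secretary algorithm*, which records a reference period and uses it to set thresholds on marginal utility. Their guarantee carries a factor of at most the number of periods divided by $k$, as well as an additive loss that grows with the noise. It therefore weakens when many samples must be taken in few cycles, which is the usual situation in the field.

We study the extreme form of this situation, in which the whole budget is spent within one period, and ask how much history is needed to sample as well as one could with a perfect model. For additive utilities and large $k$, one reference period is enough [2]. For submodular utilities there is a new difficulty. An observation that complements the *recorded* future may be redundant given the *actual* future, and a long period offers many chances to be misled in this way.

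We find that this overfitting can be defeated by logarithmically many periods or by exhaustive search, and that one of the two is required. For independent observations and a general monotone submodular utility, we prove the following.

- **Constant history suffices with exhaustive search.** For every integer $L\ge2$ and $k\ge L^3$, at most $L^3$ reference periods give the ratio $1-1/e-8/L$, using $T^{O(k)}$ queries (Theorem 1).
- **Logarithmic history suffices in polynomial time.** For $k\ge\mathrm{poly}(1/\varepsilon)$, the ratio $1-1/e-\varepsilon$ is attained from $\mathrm{poly}(1/\varepsilon)\log(2T/k)$ reference periods (Theorem 2).
- **Efficient algorithms need logarithmic history.** For $Cd\le k\le\sqrt T$ and large $T$, an algorithm with $T^d$ queries needs $\Omega_d(\log T)$ reference periods to reach $5/8<1-1/e$ (Theorem 3).

The lower bound is unconditional. For fixed large $k$ and $T\to\infty$ it matches both algorithms: approaching the optimal ratio takes either $\Omega(\log T)$ periods or $T^{\Omega(k)}$ queries.

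## II. RELATED WORK

Offline, the greedy algorithm attains $1-1/e$ [3], and polynomially many value queries cannot do better [4]. For streams in random order, a line of work including [5], [6] led to the result of Abdi et al. [7] that the optimal ratio tends to $1-1/e$ as $k$ grows. These algorithms depend on the random order, whereas the order of phases within our period is arbitrary.

With known distributions, our problem is the submodular prophet inequality of Rubinstein and Singla [8]. Chekuri and Livanos [9] obtain the ratio $1/4.3$ for large $k$, against a stronger adversary who may reorder the stream adaptively. For a fixed order, $1-1/e-o(1)$ can be derived from the correlation gap [10]. That argument uses the probability with which each possible observation belongs to the optimum, which a few periods do not reveal.

Prophet inequalities from samples were introduced by Azar, Kleinberg and Weinberg [2]. One sample per distribution matches full knowledge for a single choice [11] and for XOS combinatorial allocation [12], the latter improving on [13], [14]. Constantly many samples suffice for several other single-choice variants [15]. None of these results treats a submodular utility of the selected set at the optimal ratio. We know of no earlier result showing that a prophet inequality needs asymptotically more samples when the number of queries is polynomial.

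We borrow several ideas. Accepting an arrival when it enters the optimum of the known data is the rule of [6], and counting such arrivals by symmetry resembles the sampling lemma of [16]. Algorithm 2 combines the non-oblivious potential of Filmus and Ward [17], in the stochastic gradient form of [18], with a standard regret bound [19]. The hard streams use a hidden optimal set as in [4], and early items that only later items can tell apart, as in [20]. They also use rare complete groups as in [7], where that device is attributed to Udwani and Wajc. The main new ingredients are the ordering argument of Lemma 1 and the utility function of Lemma 5.

## III. TECHNICAL BACKGROUND

### A. Submodular set functions

Let $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Write $S+e=S\cup\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. The function is *monotone submodular* if $f(e\mid S)$ is nonnegative and nonincreasing in $S$. The information gain of noisy measurements of a Gaussian process is an example. We use two standard facts.

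- **(F1)** $f(A)\le f(S)+\sum_{e\in A}f(e\mid S)$, and $f(A\cup S)\le f(A)+f(S)$.
- **(F2)** If a random set $A'\subseteq A$ contains each element of $A$ with probability at least $p$, then $\mathbb E f(A')\ge p f(A)$.

Call $W\ge0$ a *deficit function* if each *drop* $W(S)-W(S+e)$, $e\notin S$, is nonnegative and nonincreasing in $S$. If also $W(\emptyset)=1$, then $1-W$ is monotone submodular. Deficit functions are closed under mixtures and under $S\mapsto S\cap V'$. They are also closed under products, since the drop of $WW'$ is
$$[W(S)-W(S+e)]\,W'(S)+W(S+e)\,[W'(S)-W'(S+e)].$$

### B. Online linear optimization

Let $\mu$ be a positive measure of total mass $T$ on a finite set $V$. Write $\langle\gamma,a\rangle=\sum_e\mu(e)\gamma(e)a(e)$, and call $\langle1,a\rangle$ the *mass* of $a$. Fix $0<K<T$ and any gains $\bar\gamma_1,\dots,\bar\gamma_n:V\to[0,G]$. Put $\Gamma_t=\sum_{s<t}\bar\gamma_s$ and $\nu=G^{-1}\sqrt{\ln(T/K)/n}$. Let $a_t^*=\min\{1,e^{\nu\Gamma_t-\lambda}\}$, with $\lambda$ chosen to give mass $K$. Then every $y:V\to[0,1]$ of mass at most $K$ satisfies
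$$\sum_t\langle\bar\gamma_t,y\rangle\le\sum_t\langle\bar\gamma_t,a_t^*\rangle+2GK\sqrt{n\ln(T/K)}.\tag{1}$$
This is the follow-the-regularized-leader bound [19, Theorem 2.11] for the regularizer $\sum_e\mu(e)a(e)\ln a(e)$. On functions $V\to[0,1]$ of mass $K$, that regularizer has range at most $K\ln(T/K)$, and it is $(1/K)$-strongly convex in $L^1(\mu)$ by Pinsker's inequality.

## IV. PROPOSED MODEL

A period has phases $1,\dots,T$. The observation at phase $i$ lies in a finite set $V_i$ and equals $e$ with unknown probability $\mu(e)>0$. Observations carry their phase, so the sets $V_i$ are disjoint, and $V$ denotes their union. All observations are independent. Up to digitization, this includes the periodic Gaussian noise of [1]. None of our bounds depends on $|V|$.

The algorithm first sees $r$ reference periods, in which it cannot sample. It then sees the deployment period $X=(X_1,\dots,X_T)$ in order and irrevocably selects a set $S$ of at most $k\le T$ of these observations. A deployment lasting several natural cycles is modelled by treating those cycles as one period.

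As usual in secretary problems, the algorithm may query $f$ on sets of observations it has already seen. Real arithmetic has unit cost. Let
$$\mathrm{opt}(X)=\max_{A\subseteq X,\ |A|\le k}f(A),\qquad \mathrm{OPT}=\mathbb E\,\mathrm{opt}(X).$$
We write $\mathrm{OPT}_{k'}$ for the same quantity with budget $k'\le k$. By (F2), $\mathrm{OPT}_{k'}\ge(k'/k)\mathrm{OPT}$. The *ratio* of an algorithm is the infimum of $\mathbb Ef(S)/\mathrm{OPT}$ over $f$ and $\mu$.

## V. PROPOSED SAMPLING ALGORITHMS

The first algorithm tests each arrival against one reference period from which its phase has been hidden. For an integer $L\ge2$, set
$$r=L^2(L-1),\qquad m=L^2,\qquad \eta=1/L,\qquad k'=\lfloor(1-1/L)k\rfloor.$$
Fix a strict total order $\succ$ on subsets of $V$ in which larger utility is better. Let $A(B)$ be the best subset of $B$ with at most $k'$ elements.

**Algorithm 1 (layered selection).**

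1. For $j=1,\dots,r$, put each phase in $H_j$ independently with probability $\eta$. Let $B_j$ consist of the observations of reference period $j$ at phases outside $H_j$.
2. Give each phase $i$ an independent uniform ticket $\tau_i\in\{1,\dots,m\}$. Let $j(i)$ be the $\tau_i$-th smallest $j$ with $i\in H_j$, if it exists.
3. Call $X_i$ a *candidate* if $j(i)$ exists and $X_i\in A(B_{j(i)}+X_i)$. Sample the first $k$ candidates.

The second algorithm learns a probability of acceptance for each possible observation. This function is stored implicitly, through the sets $S_t$ below. For now, assume that a bound $f\le v$ is known; Theorem 2 removes this assumption. For $0<\delta\le1/10$, set
$$K=\lfloor(1-4\delta)k\rfloor,\qquad G=\frac{v}{\delta^3k},\qquad n=\lceil\delta^{-8}\ln(2T/k)\rceil,$$
and take $\nu$ and $\Gamma_t$ as in Section III-B.

**Algorithm 2 (reweighted selection).** For $t=1,\dots,n$, use two fresh reference periods as follows.

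1. Set $a_t=\min\{1,e^{\nu\Gamma_t-\lambda_t}\}$, choosing $\lambda_t$ so that $a_t$ sums to $(1-3\delta)k$ over the first period.
2. Set $p_t(e)=1$ if $\gamma_s(e)>G$ for at least $\delta n$ rounds $s<t$. Otherwise set $p_t(e)=a_t(e)$.
3. Draw $z\in[0,1]$ with density $\exp(z)/(\exp(1)-1)$. Form $S_t$ by keeping each observation $e$ of the second period independently with probability $zp_t(e)$.
4. For $e\in V_i$, define $\gamma_t(e)=f(e\mid S_t\setminus V_i)$ and $\bar\gamma_t(e)=\min\{\gamma_t(e),G\}$.

For the deployment, choose one $t$ uniformly at random. Mark each $X_i$ independently with probability $p_t(X_i)$, and sample the first $k-1$ marked observations.

Evaluating $p_t(e)$ takes $O(n)$ queries, so the whole procedure takes $O(Tn^2)$.

## VI. THEORETICAL ALGORITHM PERFORMANCE

The proofs of Lemmas 1–3 are in the Appendix.

### A. A constant number of reference periods

Let $C_j$ be the set of candidates $X_i$ with $j(i)=j$. Write $C_{\le j}=C_1\cup\dots\cup C_j$ and $C_{\mathrm{all}}=C_{\le r}$. Put $F_j=\mathbb Ef(C_{\le j})$ and $\pi_j=\Pr[\mathrm{Bin}(j-1,\eta)\ge m]$.

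**Lemma 1.** *For $1\le j\le r$,*
$$F_j-F_{j-1}\ge\frac1r\big((1-\eta-\pi_j)\mathrm{OPT}_{k'}-F_j\big).$$

Candidates in one layer are tested separately against the same data, so they might duplicate one another. The proof ranks them by the quality of the solutions they create. A candidate that outranks $e$ would remain a candidate if $e$ were moved into the reference period, and this limits the duplication.

**Lemma 2.** *If $k\ge L^3$, then $\sum_{t\ge1}\Pr[|C_{\mathrm{all}}|\ge tk]\le5/L$.*

**Theorem 1.** *For $L\ge2$ and $k\ge L^3$, Algorithm 1 has ratio at least $1-1/e-8/L$. It uses fewer than $L^3$ reference periods and $T^{O(k)}$ queries.*

**Proof.** Lemma 1 gives
$$(1+1/r)(\mathrm{OPT}_{k'}-F_j)\le \mathrm{OPT}_{k'}-F_{j-1}+\frac{\eta+\pi_j}{r}\mathrm{OPT}_{k'}.$$
Iterating,
$$F_r\ge\Big(1-(1+1/r)^{-r}-\eta-\frac1r\sum_j\pi_j\Big)\mathrm{OPT}_{k'}.$$

The quantity $\eta\sum_j\pi_j$ is the expected number of times a phase is hidden beyond the first $m$. It therefore equals $\mathbb E(\mathrm{Bin}(r,\eta)-m)^+$. This binomial has mean $m-L$, and $(x-L)^+\le x^2/(4L)$ for all $x$, so the expectation is at most $\eta r/(4L)$. Hence $\frac1r\sum_j\pi_j\le1/(4L)$.

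Also $(1+1/r)^{-r}\le1/e+1/(4L)$ and $k'/k\ge1-2/L$. Together these give $F_r\ge(1-1/e-3/L)\mathrm{OPT}$.

It remains to account for the budget. Condition on the reference periods and the sets $H_j$. Whether $X_i$ is a candidate then depends only on $(X_i,\tau_i)$, and these pairs are independent.

Split the candidates, in arrival order, into groups of $k$. Group $t+1$ is empty unless $|C_{\mathrm{all}}|\ge tk$. It consists of at most $k$ observations arriving after the $tk$-th candidate, whose phase is a stopping time. Its expected utility, given the past, is thus at most $\mathrm{OPT}$. By (F1) and Lemma 2, keeping only the first group loses at most $(5/L)\mathrm{OPT}$. ∎

### B. Polynomial time

**Lemma 3.** *If $f\le v$ and $k\ge\delta^{-6}$, then Algorithm 2 obtains expected utility at least $(1-1/e)\mathrm{OPT}-O(\delta)v$.*

**Theorem 2.** *For $0<\varepsilon\le1/3$ and $k\ge\varepsilon^{-18}$, there is an algorithm with ratio $1-1/e-O(\varepsilon)$ that uses $O(\varepsilon^{-24}\log(2T/k))$ reference periods. It makes $Tk\cdot\mathrm{poly}(1/\varepsilon,\log T)$ queries and runs in polynomial time.*

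**Proof.** Run the greedy algorithm on $\lceil1/\varepsilon\rceil$ reference periods, and let $u$ be twice the largest value found. Then $u$ is at least the optimum of each of these periods [3]. By symmetry $\Pr[\mathrm{opt}(X)>u]\le\varepsilon$. Also $\mathbb Eu\le4\,\mathrm{OPT}/\varepsilon$.

Put $v=u/\varepsilon$. Run Algorithm 2 with $\delta=\varepsilon^3$ on the monotone submodular function $f_v=\min\{f,v\}$, skipping it if $v=0$. Call its output $S$. Use the remaining sampler on the first observation $x$ with $f(\{x\})>v$. Let $E=f(\{x\})-v$, with $E=0$ if there is no such observation.

The utility obtained is at least $f_v(S)+E$. By Lemma 3, its expectation is at least
$$(1-1/e)\,\mathbb E\min\{\mathrm{opt}(X),v\}+\mathbb E E-O(\varepsilon)\mathrm{OPT}.$$
It therefore suffices to show that $\mathbb E(\mathrm{opt}(X)-v)^+\le\mathbb EE+3\varepsilon\,\mathrm{OPT}$.

Let $\sigma$ be the first phase with $\mathrm{opt}(X_{\le\sigma})>u$. If there is none, then $\mathrm{opt}(X)\le v$. Otherwise (F1) gives
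$$(\mathrm{opt}(X)-v)^+\le(u+f(\{X_\sigma\})-v)^++\mathrm{opt}(X_{>\sigma}).$$
The last term contributes at most $\varepsilon\,\mathrm{OPT}$ in expectation, because $\sigma$ is a stopping time that exists with probability at most $\varepsilon$.

Every observation before $\sigma$ has utility at most $u$, so the first term is at most $E+u$. That term vanishes unless $f(\{X_\sigma\})>v-u$, and in that case $u\le2\varepsilon\,\mathrm{opt}(X)$. This proves the required bound. ∎

## VII. HARD DATA STREAMS

### A. The limit $1-1/e$

Consider $\ell n_0$ phases, with $n_0$ of them assigned to each *index* in $\{1,\dots,\ell\}$. Each phase shows a uniform *color* in $\{1,\dots,q\}$. A *complete class* is a set of $\ell$ observations that have the same color and distinct indices.

**Lemma 4.** *For every $\ell$ and $\alpha\in(0,1)$, there are $q$ and $n_0\le\alpha q$ such that a period contains a complete class with probability at least $1-\alpha$.*

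**Proof.** Take $n_0=\lfloor\alpha q\rfloor$. A given color has a complete class with probability $p=(1-(1-1/q)^{n_0})^\ell$, which has a positive limit as $q\to\infty$. For two colors these events are negatively correlated, since $1-2/q\le(1-1/q)^2$ and the indices are independent. By Chebyshev's inequality, no color succeeds with probability at most $1/(qp)$, which tends to zero. ∎

Let $\omega$ assign an independent uniform index to each color. For a set $Z$ of colored observations, put
$$J_\omega(Z)=\{b\in Z:\ \mathrm{index}(b)=\omega(\mathrm{color}(b))\}.$$
If $Z$ is a complete class, then $|J_\omega(Z)|=1$ for every $\omega$. If the colors in $Z$ are distinct, then $|J_\omega(Z)|\sim\mathrm{Bin}(|Z|,1/\ell)$.

The following statement is the analogue, in our model, of [7, Theorem 1.3(a)].

**Proposition 1.** *No algorithm has ratio above $1-(1-1/k)^k$ for all $T$, even with $\mu$ known and unlimited queries.*

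**Proof.** Take $\ell=k$ and $f(Z)=\Pr_\omega[J_\omega(Z)\ne\emptyset]$. Then $\mathrm{OPT}\ge1-\alpha$. The color of a sampled observation recurs later with probability at most $k\alpha$. So, except with probability $k^2\alpha$, the sampled colors are distinct and the utility is at most $1-(1-1/k)^k$. Let $\alpha\to0$. ∎

### B. A utility that rewards overfitting

A *block* has early and late phases. Each early phase shows one fixed observation. The $n_1=\ell n_0$ late phases are colored as above, and each also shows an independent uniform *tag* in $\{1,\dots,T\}$.

A relation "$a$ *fits* $b$" connects early observations to late ones. A hidden set $O$ of $h+\kappa$ early observations fits every late observation. Here $h$ and $\kappa$ are positive integers chosen later.

The idea is that many other early observations happen to fit all the late observations in the reference periods. Finding $O$ among them takes too many queries, and the others are worth less once the actual late observations arrive.

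Let $\theta=e^{-3/(4\kappa)}$, and define the convex decreasing function
$$\varphi(Q)=\begin{cases}1-Q/4,&0\le Q\le1,\\ \tfrac34Q^{-1/3},&Q\ge1.\end{cases}$$
For an early set $S$ and a late set $J$, let $z_b$ be the number of members of $S$ that fit $b$. Put
$$Q=\sum_{b\in J}\theta^{-z_b},\qquad W(S,J)=\theta^{|S|}\varphi(Q),\qquad Y(S,J)=\theta^{|S|}\min\{\varphi(Q),\tfrac34\}.$$

If $|S\cap O|\le h$, set $W^O(S,J)=W(S,J)$. Otherwise let $S^\circ$ be $S$ with all but $h$ of its members in $O$ removed, and set
$$W^O(S,J)=W(S^\circ,J)-\frac{|S\cap O|-h}{\kappa}\,Y(S^\circ,J).$$
Which members are removed does not matter. For a size limit $\Lambda$, the deficit of the block on an early set $S$ and a late set $Z$ is
$$\Delta(S\cup Z)=\Big(1-\frac{|S\cup Z|}{\Lambda}\Big)^+\,\mathbb E_\omega W^O(S,J_\omega(Z)).$$
Finally, let $P(y)=\mathbb E\,\varphi(\mathrm{Poisson}(y))$. The next two lemmas are proved in the Appendix.

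**Lemma 5.** *For every fit relation in which $O$ fits all late observations, the following hold.*

*(a) $\Delta$ is a deficit function and $\Delta(\emptyset)=1$.*

*(b) $\Delta(O\cup Z)=0$ for every complete class $Z$.*

*(c) If $S\cap O=\emptyset$, no member of $S$ fits a member of $Z$, and the colors in $Z$ are distinct, then*
$$\Delta(S\cup Z)\ge\theta^{|S|}P(|Z|/\ell)-\frac{|Z|}{\ell^2}-\frac{|S\cup Z|}{\Lambda}.\tag{2}$$

Define the absolute constants $U=e^{-3/4}P(1)$ and $\vartheta=-P'(1)/P(1)>0$. From now on, take $\ell=\lceil4\vartheta\kappa/3\rceil$.

**Lemma 6.** *We have $U>3/8$. For all $s,s'\ge0$,*
$$\theta^{s}P(s'/\ell)\ge U\Big(\frac74+\vartheta-\frac{3(s+s')}{4\kappa}\Big).$$

If $\varphi(j)$ were $(3/4)^j$, then $U$ would equal $1/e$. The slower decay of $\varphi$ is the source of the separation.

### C. The lower bound

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every integer $d\ge1$ there are $c_d>0$ and $T_d$ such that, if $T\ge T_d$ and $Cd\le k\le\sqrt T$, every randomized algorithm that makes at most $T^d$ queries and uses $r\le c_d\ln T$ reference periods has ratio below $5/8$.*

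**Proof.** *Parameters.* Let $\xi>0$ be a sufficiently small absolute constant. Set
$$h=4(d+1),\qquad \kappa=\lceil h/\xi\rceil,\qquad k_0=h+\kappa+\ell,\qquad\Lambda=\lceil k_0/\xi\rceil.$$
Since $k_0=O(d/\xi)$, we can choose $C$ so that $Cd\ge k_0/\xi$. Apply Lemma 4 with $\alpha=\xi/(\Lambda\ell)$, so that $n_1/q\le\xi/\Lambda$. Put
$$\rho=\frac{\xi}{\Lambda n_1},\qquad c_d=\frac1{4n_1\ln(1/\rho)}.$$
Then $\rho^{rn_1}\ge T^{-1/4}$. All these parameters depend only on $d$. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $k$.

*The instance.* Use $g=\lfloor k/k_0\rfloor$ blocks, each with $\lfloor T/g\rfloor-n_1\ge\sqrt T$ early phases. Any spare phases are ignored by $f$. All early phases precede all late phases. Let $f$ be the sum over blocks of $1-\Delta$, which is monotone submodular by Lemma 5(a).

Independently in each block, choose $O$ uniformly at random. Let each pair $(a,b)$ with $a\notin O$ fit independently with probability $\rho$. For every outcome of these choices, Lemmas 4 and 5(b) give $\mathrm{OPT}\ge(1-\xi)g$.

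*The hidden set is not found.* Fix one block. Condition on the other blocks, the reference periods and the algorithm's coins. Let $Z_0$ be the set of at most $rn_1$ late observations of this block that occur in the reference periods.

Let $\mathcal L$ be the set of early observations that fit all of $Z_0$. Each observation outside $O$ lies in $\mathcal L$ independently with probability at least $T^{-1/4}$. Hence $|\mathcal L|\ge T^{1/4}/2$ with probability $1-o(1)$.

Condition also on the restriction of the fit relation to $Z_0$. Then $O$ is a uniform subset of $\mathcal L$ of size $h+\kappa$. The pairs $(a,b)$ with $a\notin O$ and $b\notin Z_0$ still fit independently with probability $\rho$.

Consider a modified run, up to the end of the early phases, in which at most $T^d$ queries are answered with $W$ in place of $W^O$ in this block. This run is determined by what we have conditioned on.

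A query containing at least $\Lambda$ observations of the block receives the correct answer. Any other query does so unless it contains more than $h$ members of $O$. This has probability at most
$$\Big(\frac{\Lambda(h+\kappa)}{|\mathcal L|}\Big)^{h+1}=o(T^{-d}).$$
So, with probability $1-o(1)$, the real and modified runs sample the same early set $S$ in this block.

*The sampled set is inefficient.* Let $Z$ be the late set sampled in the block. We bound three ways in which the hypotheses of Lemma 5(c) can fail while $|S\cup Z|<\Lambda$.

1. The early set of the modified run has fewer than $\Lambda$ members and meets $O$. This has probability at most $\Lambda(h+\kappa)/|\mathcal L|=o(1)$.
2. That set has fewer than $\Lambda$ members, and one of them outside $O$ fits a late observation of the deployment. Because of the tags, those observations avoid $Z_0$ with probability at least $1-rn_1/T$. The probability is therefore at most $\Lambda n_1\rho+o(1)=\xi+o(1)$.
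3. One of the first $\Lambda$ sampled late observations has a color that recurs later in the block. Future colors are independent of the past and of $f$, so this has probability at most $\Lambda n_1/q\le\xi$.

If $|S\cup Z|\ge\Lambda$, then (2) holds because its right side is nonpositive. Thus (2) holds with probability at least $1-2\xi-o(1)$. Its right side never exceeds $1$, so Lemma 6 gives
$$\mathbb E\Delta\ge U\Big(\frac74+\vartheta\Big)-\Big(\frac{3U}{4\kappa}+\frac1{\ell^2}+\frac1\Lambda\Big)\mathbb E|S\cup Z|-2\xi-o(1).$$

*Averaging.* The average of $|S\cup Z|$ over the blocks is at most $k/g\le(1+O(\xi))k_0$. By the choice of parameters,
$$\frac{3k_0}{4\kappa}=\frac34+\vartheta+O(\xi),\qquad \frac{k_0}{\ell^2}+\frac{k_0}{\Lambda}=O(\xi).$$
The average expected deficit is therefore at least $U-O(\xi)-o(1)$. For some fixed instance, the ratio is then at most
$$\frac{1-U+O(\xi)+o(1)}{1-\xi}.$$
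Since $U>3/8$, this is below $5/8$ for small $\xi$ and large $T$. ∎

Because $1-1/e-5/8>1/200$, the three theorems combine as follows.

**Corollary 1.** *Fix $0<\varepsilon\le1/200$ and an integer $d\ge2$. Let $k$ be at least a suitable constant depending on $\varepsilon$ and $d$, and at most $\sqrt T$. As $T\to\infty$, the number of reference periods needed for the ratio $1-1/e-\varepsilon$ is $O(\varepsilon^{-3})$ with unlimited queries, and $\Theta_{\varepsilon,d}(\log T)$ with $T^d$ queries.*

## VIII. DISCUSSION AND CONCLUSION

With independent observations and a large budget, a bounded number of past cycles contains enough information to sample the next cycle at the optimal worst-case ratio. Extracting that information can take $T^{\Omega(k)}$ queries, and logarithmically many cycles are both necessary and sufficient to avoid this cost. Offline greedy selection and the ideal online rule each attain $1-1/e$. The separation shows that the limits on computation and on foresight nevertheless compound when data are scarce.

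The results are asymptotic. We have not optimized the powers of $\varepsilon$, and we report no experiments. The lower bound concerns general utilities given by an oracle, so it does not show that the entropy criterion of [1] is hard.

Three questions remain open. We do not know the best ratio of efficient algorithms with constantly many periods, beyond the bound $5/8$. We do not know whether a single reference period attains $1-1/e-o(1)$ with unlimited queries. Noise that is correlated across phases also lies outside our analysis.

## APPENDIX

**An exchange identity.** The map $A$ has two properties. Enlarging $B$ cannot make $A(B)$ worse. For $e\notin B$, we have $e\in A(B+e)$ if and only if $A(B+e)\succ A(B)$.

Fix a phase $i$ and a layer $j$. Write $B=B_j\setminus V_i$ and $\beta=\eta/(1-\eta)=m/r$. Let $\psi$ be a random function on $V_i$. Suppose that $(B,\psi)$ is independent of the pair formed by $\mathbf 1[i\in H_j]$ and the phase-$i$ observation of reference period $j$. Then
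$$\mathbb E\Big[\mathbf 1[i\in H_j]\sum_{e\in V_i}\mu(e)\mathbf 1[e\in A(B_j+e)]\psi(e)\Big]=\beta\,\mathbb E\sum_{e\in A(B_j)\cap V_i}\psi(e).\tag{3}$$
Indeed, both sides equal $\eta\,\mathbb E\sum_{e\in V_i}\mu(e)\mathbf 1[e\in A(B+e)]\psi(e)$.

**Proof of Lemma 1.** Order the members $X_i$ of $C_j$ by $A(B_j+X_i)$, best first. These sets are distinct, because each contains exactly one observation from a phase in $H_j$. Then $f(C_{\le j})-f(C_{\le j-1})$ is the sum of the marginal utilities of the members of $C_j$ in this order.

Call phase $i$ *open* if it lies in fewer than $m$ of $H_1,\dots,H_{j-1}$. Fix $i$. For $e\in V_i$, define
$$N(e)=\{X_l:\ l\ne i,\ j(l)=j,\ A(B+X_l)\succ A(B+e)\},$$
$$\psi(e)=\mathbf 1[i\text{ open}]\;f\big(e\mid (C_{\le j-1}\setminus V_i)\cup N(e)\big).$$
Both $B$ and $\psi$ are determined by the data at the other phases, together with the phase-$i$ hiding decisions and reference observations of earlier layers. So (3) applies, and $(B,\psi)$ is also independent of $(X_i,\tau_i)$.

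The event $j(i)=j$ requires that $i$ be open, that $i\in H_j$, and that $\tau_i$ take one specified value. If it occurs and $X_i=e$ is a candidate, the predecessors of $e$ in $C_j$ are exactly $N(e)$. The expected contribution of phase $i$ is therefore $1/m$ times the left side of (3).

On the right side of (3) we have $B_j=B+e$. Each $X_l\in N(e)$ satisfies
$$A(B_j+X_l)\succeq A(B+X_l)\succ A(B_j),$$
so it belongs to $C_j$. Hence $\psi(e)\ge\mathbf 1[i\text{ open}]\,f(e\mid C_{\le j})$.

Let $A'$ be the part of $A(B_j)$ at open phases. Summing over $i$ and using (F1),
$$F_j-F_{j-1}\ge\frac1r\,\mathbb E\sum_{e\in A'}f(e\mid C_{\le j})\ge\frac1r\big(\mathbb Ef(A')-F_j\big).$$
Each phase is open with probability $1-\pi_j$, independently of $B_j$. Applying (F2) twice gives $\mathbb Ef(A')\ge(1-\pi_j)(1-\eta)\mathrm{OPT}_{k'}$. ∎

**Proof of Lemma 2.** Let
$$M_j=\sum_{i\in H_j}\sum_{e\in V_i}\mu(e)\mathbf 1[e\in A(B_j+e)].$$
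The variables $M_j$ are independent and identically distributed. Identity (3) with $\psi=1$ gives $\mathbb EM_j\le\beta k'$.

Expand $M_j^2$ as a sum over pairs $(e,e')$. Pairs from the same phase contribute at most $M_j$. In a pair from different phases, exactly one of $A(B_j+e)$ and $A(B_j+e')$ is better.

For $e\in V_i$, let $\psi(e)$ be the total $\mu$-measure of those $e'$ at phases in $H_j\setminus\{i\}$ with $A(B+e')\succ A(B+e)$. On the right side of (3), each such $e'$ satisfies $A(B_j+e')\succ A(B_j)$, so $\psi(e)\le M_j$. Therefore
$$\mathbb EM_j^2\le\mathbb EM_j+2\beta k'\,\mathbb EM_j,\qquad\text{and so}\qquad\mathrm{Var}\,M_j\le\beta k+\beta^2k^2.$$
Thus $\bar M=\frac1m\sum_jM_j$ has mean at most $k'$ and variance at most $k/m+k^2/r$.

Given the reference periods and the sets $H_j$, the size $|C_{\mathrm{all}}|$ is a sum of independent indicators with some mean $M\le\bar M$. Hence
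$$|C_{\mathrm{all}}|-k'\le(|C_{\mathrm{all}}|-M)+(\bar M-\mathbb E\bar M).$$
The two terms on the right are centered and uncorrelated. Using $k\ge L^3$, $m\ge4$ and $r\ge L^3/2$,
$$\mathbb E\big[((|C_{\mathrm{all}}|-k')^+)^2\big]\le k+\frac km+\frac{k^2}r\le\frac{13k^2}{4L^3}.$$
Since $tk-k'\ge(t-1+1/L)k$, Markov's inequality bounds the sum in the lemma by $\frac{13}{4L^3}(L^2+\pi^2/6)\le5/L$. ∎

**Proof of Lemma 3.** *A potential identity.* Given $p_t$, let $\Phi_t(z)$ be the expected utility of a period in which each observation $e$ is kept with probability $zp_t(e)$. Differentiating phase by phase shows that $\Phi_t'(z)$ is the conditional expectation of $\langle\gamma_t,p_t\rangle$ given $p_t$ and $z$. Integrating against the density of $z$,
$$\mathbb E\big[f(S_t)+\langle\gamma_t,p_t\rangle\big]=\frac{\mathbb E\Phi_t(1)}{1-1/e}\le2v.\tag{4}$$

*Calibration.* Fix the earlier rounds. For any fixed $\lambda$, the sum in step 1 is an unbiased estimate of the mass, with variance at most that mass. Apply Chebyshev's inequality at the two values of $\lambda$ that give masses $K$ and $(1-2\delta)k$.

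Except with probability $2/(\delta^2k)\le2\delta^4$, the value $\lambda_t$ lies between these two. In that case $a_t\ge a_t^*$, and $a_t$ has mass at most $(1-2\delta)k$.

Put $\Psi=\sum_t\langle\bar\gamma_t,a_t^*\rangle+2\delta nv$. By (1), $\sum_t\langle\bar\gamma_t,y\rangle\le\Psi$ for every $y:V\to[0,1]$ of mass at most $K$. We always have $\langle\bar\gamma_t,a_t^*\rangle\le GK\le v/\delta^3$, so calibration and (4) give
$$\mathbb E\Psi\le\sum_t\mathbb E\langle\bar\gamma_t,p_t\rangle+4\delta nv\le3nv.\tag{5}$$

*Utility.* Let $A^*$ be an optimal set of at most $K$ observations in an independent period. Order it by phase, and let $w(e)$ be the marginal utility of $e$ over its predecessors. Then $\sum_{e\in A^*}w(e)\le v$. By submodularity,
$$f(A^*)\le f(S_t)+\sum_{e\in A^*}\min\{\gamma_t(e),w(e)\}.$$
Checking the cases $\gamma_t\le G$ and $\gamma_t>G$ separately gives
$$\min\{\gamma_t,w\}\le\bar\gamma_t+p_t(\gamma_t-\bar\gamma_t)+w(1-p_t)\mathbf 1[\gamma_t>G].$$
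By step 2, the last term is nonzero in at most $\lceil\delta n\rceil\le2\delta n$ rounds for each $e$.

The function $y(e)=\Pr[e\in A^*]/\mu(e)$ takes values in $[0,1]$ and has mass at most $K$. Summing over $t$, and then using (5) and (4),
$$n\,\mathrm{OPT}_K\le\sum_t\mathbb E\big[f(S_t)+\langle\gamma_t-\bar\gamma_t,p_t\rangle\big]+\mathbb E\Psi+2\delta nv\le\frac{\sum_t\mathbb E\Phi_t(1)}{1-1/e}+6\delta nv.$$
Also $\mathrm{OPT}_K\ge\mathrm{OPT}-5\delta v$. So the marked set has expected utility at least $(1-1/e)\mathrm{OPT}-11\delta v$.

*Budget.* Let $\mathcal P$ be the set of $e$ with $\gamma_t(e)>G$ in at least $\delta n$ rounds. If $\mu(\mathcal P)\ge\delta k$, then taking $y=\delta k\,\mathbf 1_{\mathcal P}/\mu(\mathcal P)$ shows that $\Psi\ge\delta k\cdot\delta nG=nv/\delta$. By (5), this has probability at most $3\delta$.

Hence the deployed function $p_t$ has mass at most $(1-\delta)k$ with probability $1-O(\delta)$. When it does, Chebyshev's inequality shows that $k$ or more observations are marked with probability at most $\delta^4$. Since $f\le v$, keeping only the first $k-1$ marked observations loses $O(\delta)v$. ∎

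**Proof of Lemma 5.** *$W$ is a deficit function.* Let $D(Q,y)=\varphi(Q)-\varphi(Q+y)$. Since $\varphi$ is convex and decreasing, $D$ is nonnegative and nonincreasing in $Q$. It is nondecreasing and concave in $y$, with $D(Q,0)=0$. Hence
$$\theta D(Q',y')\le D(Q,y)\qquad\text{whenever }Q'\ge Q\text{ and }y'\le y/\theta.\tag{6}$$
The drops of $W$ caused by a late observation $b$ and by an early observation $a$ are, respectively,
$$\theta^{|S|}D(Q,\theta^{-z_b})\qquad\text{and}\qquad\theta^{|S|}\big[(1-\theta)\varphi(Q)+\theta D(Q,u_a)\big],$$
where $u_a=(\theta^{-1}-1)\sum_{b\in J,\ a\text{ fits }b}\theta^{-z_b}$. Both are nonnegative.

Adding another late observation increases $Q$ and leaves $z_b$ unchanged, so it cannot increase the first drop.

Adding another early observation multiplies $\theta^{|S|}$ by $\theta$ and does not decrease $Q$. It multiplies $\theta^{-z_b}$ and $u_a$ by at most $1/\theta$. By (6), it increases neither drop.

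The remaining case is the drop of $a$ after adding $b$. This is the same inequality as the one for the drop of $b$ after adding $a$.

*$W^O$ is a deficit function.* The function $Y$ is nonnegative and nonincreasing. Since $Q=0$ when $J=\emptyset$ and $Q\ge1$ otherwise,
$$W-Y=\tfrac14\theta^{|S|}\mathbf 1[J=\emptyset],$$
which is a deficit function.

For fixed $S\cap O$, the function $W^O$ is either $W$ or a convex combination of $W$ and $W-Y$ evaluated at $(S^\circ,J)$. This handles nonnegativity, the drops of observations outside $O$, and all pairs of such observations.

The drop caused by a member of $O$ equals its drop in $W$ while $|S\cap O|<h$. From then on it equals $Y(S^\circ,J)/\kappa$. Both expressions are nonnegative and nonincreasing in the observations outside $O$. The first is nonincreasing in $|S\cap O|$, and the second does not depend on it.

It remains to compare the $h$-th drop with the next one. Let $W_h$ and $Y_h$ be the values of $W$ and $Y$ when $S$ has exactly $h$ members of $O$.

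- If $J=\emptyset$, a member of $O$ multiplies $W$ by $\theta$. The $h$-th drop is $(e^{3/(4\kappa)}-1)W_h\ge\frac{3}{4\kappa}W_h=Y_h/\kappa$.
- If $J\ne\emptyset$, a member of $O$ multiplies $Q\ge1$ by $1/\theta$, and so multiplies $W$ by $\theta^{4/3}=e^{-1/\kappa}$. The $h$-th drop is $(e^{1/\kappa}-1)W_h\ge W_h/\kappa=Y_h/\kappa$.

Thus $W^O$ is a deficit function.

*Conclusions.* For each $\omega$, the map $J_\omega$ intersects $Z$ with a fixed set. The size factor in $\Delta$ is a deficit function as well. Part (a) follows from the closure properties in Section III-A.

For (b), the set $J_\omega(Z)$ is never empty, so $W^O(O,J_\omega(Z))=W(O^\circ,J_\omega(Z))-Y(O^\circ,J_\omega(Z))=0$.

For (c), we have $Q=|J_\omega(Z)|\sim\mathrm{Bin}(|Z|,1/\ell)$. By Le Cam's inequality, this law is within total variation distance $|Z|/\ell^2$ of $\mathrm{Poisson}(|Z|/\ell)$. Finally, $0\le\varphi\le1$, and $(1-x)^+y\ge y-x$ for $x\ge0$ and $y\in[0,1]$. ∎

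**Proof of Lemma 6.** The first six terms of $\sum_{j\ge1}j^{-1/3}/j!$ sum to more than $1.5442$. Therefore
$$U=e^{-7/4}\Big(1+\frac34\sum_{j\ge1}\frac{j^{-1/3}}{j!}\Big)>0.17377\times2.15815>\frac38.$$

Next, $1+P'(y)/P(y)$ is the mean of $\varphi(j+1)/\varphi(j)$ under weights proportional to $\varphi(j)y^j/j!$. These ratios are $3/4,\ (1/2)^{1/3},\ (2/3)^{1/3},\dots$, an increasing sequence. The weights have a monotone likelihood ratio in $y$, so this mean is nondecreasing in $y$.

Hence $\ln P$ is convex, and $P(y)\ge P(1)e^{-\vartheta(y-1)}$. Since $\vartheta/\ell\le3/(4\kappa)$,
$$\theta^sP(s'/\ell)\ge U\exp\Big(\frac34+\vartheta-\frac{3(s+s')}{4\kappa}\Big).$$
The inequality $e^x\ge1+x$ completes the proof. ∎
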